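# Selecting Features for Every Loss: $k$-juntas and the Limits of Low-Degree Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic learner for $k$-juntas chooses $k$ features out of $d$, and the best choice depends on the loss. The learners of Heidari and Szpankowski make this choice from Fourier coefficients of degree at most $k$. Such coefficients determine the best $k$ features for each loss separately. We ask whether they also identify one small set of features that is within $\epsilon$ of the best $k$-junta for all bounded losses at once.

The answer depends on the number $q$ of labels. For $q=2$ they do, and $\Theta(k/\sqrt\epsilon)$ features are necessary and sufficient. For every fixed $q\ge3$ and large $k$, a rule that sees only these coefficients needs $k\exp\tilde\Theta(\epsilon^{-(q-1)/2})$ features. Yet a much smaller set always exists, and we show that its worst-case size is $\tilde\Theta(k\,\epsilon^{-(1-1/q)})$. This is sublinear in $1/\epsilon$ and improves the standard bound $O(k\log q/\epsilon^2)$. None of the bounds depends on $d$ or restricts the distribution.

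## I. Introduction

Once a set of features is fixed, the minimum mean square error (MMSE) estimate of the label serves every loss, because it is the conditional distribution of the label. Heidari and Szpankowski (2023) use this fact to learn $k$-juntas under the 0-1 loss by $\mathcal L_2$ regression. They also show that the uniform Fourier coefficients of degree at most $k$ are enough for this task under any input distribution.

The choice of features does not transfer between losses in this way. The best $k$ features for the square loss need not be best for the 0-1 loss, and a change of misclassification costs can change them again. This matters when measurements are chosen before the costs are known. The natural remedy is to keep more than $k$ features. Call a set of features *$\epsilon$-universal* if, for every loss with values in $[0,1]$, it supports a predictor within $\epsilon$ of the best $k$-junta for that loss.

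The low-degree coefficients give the loss of every $k$-junta under every loss function, so they describe all the competitors completely. Do they suffice to find a small universal set? We answer this question and compare the answer with the size of the smallest universal set.

### A. Summary of the Contributions

**Selection from Fourier coefficients:** For binary labels the coefficients are enough.

**Theorem 1 (abbreviated).** *For $q=2$, they yield an $\epsilon$-universal set of $O(k/\sqrt\epsilon)$ features. No method does better in the worst case.*

Our first main result is that a third label makes the cost exponential.

**Theorem 2 (abbreviated).** *For fixed $q\ge3$ and $k\ge\epsilon^{-(q-1)}$, the best rule based on the coefficients of degree at most $k$ keeps $k\exp\tilde\Theta(\epsilon^{-(q-1)/2})$ features.*

The lower bound allows exact coefficients, randomization and unlimited computation. It shows that listing the best $k$ features for each loss in a net is essentially the best such a rule can do.

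**Selection from the joint distribution:** Our second main result shows that this cost comes from the restriction to low degree.

**Theorem 3 (abbreviated).** *For fixed $q$, every distribution has an $\epsilon$-universal set of $\tilde O(k\,\epsilon^{-(1-1/q)})$ features. This is optimal up to logarithms when $k\ge\log_2(q+1)$.*

**Table I.** Size of $\epsilon$-universal sets for fixed $q$. Tildes hide powers of $\log(1/\epsilon)$.

| Information used | Labels | Standard arguments | This paper |
|---|---|---|---|
| Degree $\le k$ | $q=2$ | $O(k/\epsilon)$ | $\Theta(k/\sqrt\epsilon)$, Thm. 1 |
| Degree $\le k$ | $q\ge3$ | $k\exp O(\epsilon^{-(q-1)/2})$ | $k\exp\tilde\Omega(\epsilon^{-(q-1)/2})$ for large $k$, Thm. 2 |
| Joint distribution | $q\ge3$ | $O(k/\epsilon^2)$ | $\tilde\Theta(k\,\epsilon^{-(1-1/q)})$, Thm. 3 |

### B. Related Works

**Surrogate losses for selection.** Nguyen et al. (2009) and Duchi et al. (2018) characterize when two losses always select the same representation. Essentially, their Bayes risks must agree up to scaling and an affine term. We study how much larger a representation must be to serve all losses.

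**Unknown costs.** For binary labels, Scott et al. (1998) and Provost and Fawcett (2001) keep the classifiers on the ROC convex hull. Gibbs and Tibshirani (2025) combine $O(1/\epsilon)$ predictors, one for each threshold in a grid. The upper bound in Theorem 1 adds only the classical quadratic rate for polygonal approximation (Rote, 1992).

**Omniprediction.** A universal set supports an omnipredictor for $k$-juntas in the sense of Gopalan et al. (2022). The increment argument behind multicalibration (Hébert-Johnson et al., 2018) gives order $k/\epsilon^2$ features. Błasiok et al. (2023) show that this order is necessary for a junta to be multiaccurate against $k$-juntas. Theorem 3 shows that omniprediction needs far fewer.

**Comparison of experiments.** The order of Blackwell (1953) is a lattice for two labels but not for three (Bertschinger and Rauh, 2014). De Oliveira et al. (2021) study decisions based on sources whose correlation is unknown. Theorem 2 is a quantitative form of the failure of the lattice property. To our knowledge, neither its lower bound nor the upper bound of Theorem 3 appears in the literature.

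**Borrowed tools.** Theorem 2 makes quantitative the rigidity of convex polyhedral functions over simple tilings (Voronoi, 1908; Johansen, 1974). Its multiscale step is modeled on Korn's inequality, and its encoding is that of Ozarow and Wyner (1984). Theorem 3 uses maximum-determinant bases (Awerbuch and Kleinberg, 2008) and symmetric versions of zonoid-trimmed regions (Koshevoy and Mosler, 1997).

## II. Formulations and Main Results

**Model:** Let $(\mathbf X,Y)\sim D$, where $D$ is any distribution on $\{-1,1\}^d\times[q]$. A *loss* is a function $\ell(a,y)\in[0,1]$, where $a$ ranges over any finite set of actions. For $A\subseteq[d]$, put
$$\mathcal L_\ell(A)=\min_g\mathbb E\,\ell(g(X^A),Y),\qquad opt_\ell=\min_{|J|\le k}\mathcal L_\ell(J).$$
A set $\mathcal K$ is *$\epsilon$-universal* if $\mathcal L_\ell(\mathcal K)\le opt_\ell+\epsilon$ for every $\ell$. Let $K_q(k,\epsilon)$ be the least $K$ such that every $D$, in every dimension, has such a set of size at most $K$.

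A *Fourier rule* is a possibly randomized rule that selects features using only the numbers
$$a_{S,y}=2^{-d}\,\mathbb E\Big[\mathbf 1\{Y=y\}\prod_{i\in S}X_i\Big],\qquad |S|\le k,\ y\in[q].$$
By Fourier inversion, these are equivalent to the laws of all pairs $(X^J,Y)$ with $|J|\le k$. Both junta learners of Heidari and Szpankowski use the sample only through the empirical versions of these numbers. Let $K_q^F(k,\epsilon)$ be the least $K$ such that some Fourier rule outputs at most $K$ features and, for every $D$, is $\epsilon$-universal with probability at least $1/2$.

**Notation:** Put $m=q-1$. The constants $c,C>0$ depend only on $q$ and may change from line to line. We assume that $\epsilon$ is small in terms of $q$. We place the probability simplex isometrically in the unit ball $\mathbb B$ of $\mathbb R^m$.

Let $\eta_A=\mathbb P(Y=\cdot\mid X^A)$ be the MMSE estimate of the one-hot label. For convex $\phi$, let $V_\phi(A)=\mathbb E\,\phi(\eta_A)$, which is nondecreasing in $A$. Then
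$$\mathcal L_\ell(A)=-V_{\phi_\ell}(A),\qquad\text{where }\ \phi_\ell(p)=-\min_a\sum_y\ell(a,y)p_y .$$
The function $\phi_\ell$ is convex and $\sqrt q$-Lipschitz on $\mathbb R^m$.

### A. Warm-Up

We first check that the selection depends on the loss. Let $Y$ be a uniform sign, and let $X_1=Y$ with probability $0.65$. Let $X_2=1$ with probability $0.2$ when $Y=1$, and never when $Y=-1$. The two features have square losses $0.91$ and $8/9$, but 0-1 losses $0.35$ and $0.4$. In particular, Algorithm 1 of Heidari and Szpankowski must compare subsets by their 0-1 loss, as its analysis does.

There are two standard ways to build a universal set. The first adds a set $J$ to $\mathcal K$ whenever $I(Y;X^J\mid X^{\mathcal K})>2\epsilon^2$. It stops after at most $\log q/(2\epsilon^2)$ steps, and Pinsker's inequality gives universality. This procedure uses the joint law of many features.

The second takes an $\epsilon/2$-net of the functions $\phi_\ell$ in the supremum norm on the simplex. For each $\phi$ in the net, it keeps a set $J$ maximizing $V_\phi(J)$. This is a Fourier rule. Uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^m$ have metric entropy $O(\epsilon^{-m/2})$ (Bronshtein, 1976). Hence
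$$K_q^F(k,\epsilon)\le k\exp\big(C\epsilon^{-(q-1)/2}\big).\tag{1}$$

### B. Fourier-Based Selection

For binary labels, a $k$-junta $g$ with values in $\{0,1\}$ defines a line
$$U_g(\theta)=\mathbb E\big[g(\mathbf X)(\mathbf 1\{Y=1\}-\theta)\big],\qquad\theta\in[0,1].$$
The coefficients determine all these lines.

> **Algorithm 1: Fourier Selection for Two Labels**
>
> **Input:** the coefficients $a_{S,y}$ and $N=\lceil\sqrt{2/\epsilon}\,\rceil$.
>
> 1. Form the convex function $U=\max_gU_g$.
> 2. For $0<i<N$, cut $[0,1]$ at $i/N$, and also where the right derivative of $U$ first reaches or exceeds $-1+i/N$.
> 3. For each interval, choose a junta whose line equals $U$ just to the right of the left endpoint.
> 4. **Return** the variables of the chosen juntas.

**Theorem 1.** *For every $k\ge1$,*
$$ck/\sqrt\epsilon\ \le\ K_2(k,\epsilon)\ \le\ K_2^F(k,\epsilon)\ \le\ 2k\lceil\sqrt{2/\epsilon}\,\rceil .$$
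*Given the empirical coefficients of $O\big((2^k+k\log d+\log(1/\delta))/\epsilon^2\big)$ samples, Algorithm 1 returns a $2\epsilon$-universal set with probability at least $1-\delta$.*

With more labels, (1) cannot be substantially improved.

**Theorem 2.** *For $q\ge3$ and every $k\ge1$,*
$$K_q^F(k,\epsilon)\ \ge\ ck\exp\Big(c\min\Big\{\sqrt k,\ \big(\epsilon\log(1/\epsilon)\big)^{-(q-1)/2}\Big\}\Big).$$

The term $\sqrt k$ comes only from encoding the construction in binary features. If each feature may take $\epsilon^{-(q-1)/2}$ values, the same proof gives the full exponential bound with $k=1$.

### C. Selection from the Joint Distribution

**Theorem 3.** *For $q\ge2$ and every $k\ge1$,*
$$K_q(k,\epsilon)\le Ck\,\epsilon^{-(1-1/q)}\log^7(1/\epsilon).$$
*If $q=2$ or $k\ge\log_2(q+1)$, then also $K_q(k,\epsilon)\ge ck\,\epsilon^{-(1-1/q)}$.*

For three labels and large $k$, about $k\epsilon^{-2/3}$ features therefore suffice, while a Fourier rule needs $k\exp\tilde\Omega(1/\epsilon)$. Theorem 3 concerns the size of the set. We make no claim that its construction is computationally efficient.

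## III. Main Technical Results

This section proves the three theorems. The supporting lemmas are proved in the appendices.

### A. Proof of Theorem 1

The slopes of $U$ lie in $[-1,0]$. Algorithm 1 produces fewer than $2N$ intervals. Each has length at most $1/N$, and the slope of $U$ varies by at most $1/N$ inside it. So the chosen line is within $1/N^2$ of $U$ on that interval.

Write $p_A=\mathbb P(Y=1\mid X^A)$. Then $\mathbb E(p_A-\theta)_+$ is the maximum of $U_g(\theta)$ over $\{0,1\}$-valued functions $g$ of $X^A$. The output $\mathcal K$ therefore satisfies
$$\mathbb E(p_{\mathcal K}-\theta)_+\ge\mathbb E(p_J-\theta)_+-1/N^2\qquad\text{for all }\theta\text{ and all }|J|\le k .$$
As a function of $p\in[0,1]$, every $\phi_\ell$ has slopes in $[-1,1]$. It is thus an affine function plus a mixture of the functions $(p-\theta)_+$ with total weight at most $2$. The excess loss is at most $2/N^2\le\epsilon$.

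With the stated sample size, all empirical laws of $(X^J,Y)$ are within $\epsilon/4$ of the true ones in total variation, with probability at least $1-\delta$. This follows from Hoeffding's inequality and a union bound over sets $J$ and events. Each line then moves by at most $\epsilon/4$, which adds at most $\epsilon$ to the excess loss. The lower bound is the case $q=2$ of Theorem 3. ∎

### B. A Rigid Convex Function

The preceding proof works because the kinks of a convex function of one variable can be varied independently. In dimension $m\ge2$, they can be tied together.

Let $\Gamma\subset\mathbb R^m$ be the lattice $A_m^*$, which is hexagonal for $m=2$. Call two lattice points *neighbors* if their Voronoi cells share a facet. We use two standard properties (Conway and Sloane, 1999):

- The Delaunay subdivision is a triangulation. Thus each Voronoi vertex lies in exactly $m+1$ cells, whose centers are affinely independent and pairwise neighbors.
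- The lattice has a basis $b_1,\dots,b_m$ consisting of neighbors of $0$.

Put
$$f_z(x)=2\langle z,x\rangle-|z|^2,\qquad \Phi(x)=\max_{z\in\Gamma}f_z(x)=|x|^2-\operatorname{dist}(x,\Gamma)^2 .$$
Fix a vertex $v$ of the cell of $0$, and let $v_z=v+z$. Let $g_z$ be $\zeta$ plus the mean of the $m+1$ functions $f_{z'}$ that are maximal at $v_z$. Here $\zeta>0$ is a small constant. The sets $T_z=\{\Phi\le g_z\}$ are then disjoint small simplices with centroids $v_z$.

Let $P_z$ be the polytope on which $f_z$ is at least every $f_{z'}$ and every $g_{z'}$. It is the Voronoi cell of $z$ with some corners cut off. For small $\zeta$, neighboring polytopes still share an $(m-1)$-dimensional face. Let $c_z=c_0+z$ be the mean of the vertices of $P_z$. Define three linear functionals:
$$e_z(\phi)=\operatorname*{mean}_{\operatorname{vert}P_z}\phi-\phi(c_z),\qquad \sigma_z(\phi)=\operatorname*{mean}_{\operatorname{vert}T_z}\phi-\phi(v_z),$$
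$$\alpha_z(\phi)=\frac{\phi(c_z+b_1)+\phi(c_z-b_1)-2\phi(c_z)}{2|b_1|^2}.$$
We also regard them as signed measures. Each vanishes on affine functions and is nonnegative on convex ones.

The next lemma says that a convex function that is nearly affine on the polytopes $P_z$ cannot concentrate its curvature on a subset of the corners.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $N\ge2$ be a power of two, $\Omega=\{\sum_ai_ab_a: i_a\in\{0,\dots,N-1\}\}$ and $\Omega^+=\Gamma\cap C_0N\mathbb B$. For every convex $\phi:\mathbb R^m\to\mathbb R$ and every $S\subseteq\Omega$,*
$$\sum_{z\in S}\sigma_z(\phi)\le\zeta\frac{|S|}{|\Omega|}\sum_{z\in\Omega}\alpha_z(\phi)+C_0\log N\sum_{z\in\Omega^+}e_z(\phi).$$

### C. Proof of Theorem 2

We construct exponentially many blocks of features. For each block, there is a distribution under which that block is indispensable. All these distributions have the same coefficients up to degree $k$.

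**Laws of the MMSE estimates.** There is a family $\mathcal A$ of at least $e^{|\Omega|/36}$ subsets of $\Omega$, each of size $|\Omega|/2$, with pairwise intersections at most $|\Omega|/3$. Indeed, by Hoeffding's inequality, each set chosen greedily excludes at most a fraction $e^{-|\Omega|/36}$ of the candidates.

Let $\nu_0$ be uniform on $\{c_z,v_z:z\in\Omega^+\}$, and let $\kappa=c/(N^m\log N)$. For $A\in\mathcal A$, define
$$\nu_A=\nu_0+\kappa\sum_{z\in A}\sigma_z,$$
$$\mu_A=\nu_0+\kappa\Big(\sum_{z\in\Omega\setminus A}\sigma_z+\frac\zeta3\sum_{z\in\Omega}\alpha_z+C_0\log N\sum_{z\in\Omega^+}e_z\Big).$$
For small $c$, the measure $\nu_0$ absorbs all negative atoms. So these are probability measures with a common mean, each supported on at most $CN^m$ points. Lemma 1 with $S=A\cap B$ gives
$$\int\phi\,d\nu_B\le\int\phi\,d\mu_A\qquad\text{for all convex }\phi\text{ and all }B\ne A.\tag{2}$$

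Now let $\phi_A$ be the maximum of $\Phi$ and the functions $g_z$ with $z\in\Omega\setminus A$. It equals $f_z$ on $P_z$, so $e_z(\phi_A)=0$ and $\alpha_z(\phi_A)=1$. For $z\in\Omega$, we have $\sigma_z(\phi_A)=\zeta\mathbf 1\{z\in A\}$. Hence
$$\int\phi_A\,d\nu_A-\int\phi_A\,d\mu_A=\kappa\zeta|\Omega|/6\ge c/\log N.\tag{3}$$

Enclose the origin and all supports in a simplex of diameter $CN$. In this proof, we identify that simplex affinely with the probability simplex. On it, $\phi_A$ is a maximum of finitely many affine functions, each bounded in absolute value by $C_1N^2$ for a constant $C_1$. So there is a loss $\ell_A$ with $\phi_{\ell_A}=\phi_A/(2C_1N^2)-1/2$.

**Joint distributions.** We use the theorem of Blackwell (1953) and Strassen (1965). It states that (2) implies the existence of a pair $Z_B\sim\nu_B$, $W\sim\mu_A$ with $\mathbb E[W\mid Z_B]=Z_B$.

Define $D_A$ as follows. Draw $W\sim\mu_A$, and draw $Y$ from the probability vector $W$. For each $B\ne A$, draw $Z_B$ from its conditional law given $W$, using fresh randomness. Then
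$$\mathbb P(Z_B=p,\ Y=y)=\nu_B(p)\,p_y.\tag{4}$$
Finally, draw $Z_A$ given $Y$ so that (4) also holds for $B=A$. This is possible because the means agree. The law (4) does not depend on $A$.

**Binary features.** Name the values of each $Z_B$ by vectors in $\mathbb F_2^b$, where $2^b\le CN^m$. Assume $k\ge4^b$, and put $t=\lfloor k/(2^b-1)\rfloor\ge2^b$. Let $\mathsf H$ be a matrix whose columns list every nonzero vector of $\mathbb F_2^b$ exactly $t$ times. It has at most $k$ columns. Every nonzero combination of its rows has weight $t2^{b-1}>k/2$.

Block $B$ consists of a uniformly random solution $x$ of $\mathsf Hx=Z_B$, written as signs and drawn with fresh randomness. The whole block reveals $Z_B$. Any set of at most $k/2$ of its coordinates is uniform and independent of everything outside the block.

A set of at most $k$ features has more than $k/2$ coordinates in at most one block. By (4), its joint law with $Y$ is the same under every $D_A$. A Fourier rule therefore has the same output distribution for all $A$.

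**The bound.** Suppose $\mathcal K$ has at most $k/2$ features in block $A$. Under $D_A$, the vector $X^{\mathcal K}$ is then independent of $Y$ given $W$. Thus $V_{\phi_A}(\mathcal K)\le\int\phi_A\,d\mu_A$, while block $A$ attains $\int\phi_A\,d\nu_A$. By (3), the excess loss of $\mathcal K$ under $\ell_A$ is at least $c/(N^2\log N)$.

If this exceeds $\epsilon$, the rule must take more than $k/2$ features from each block with probability at least $1/2$. Its expected output size is then at least $k|\mathcal A|/4$.

Take $N$ to be the largest power of two with $N^m\le c\min\{\sqrt k,(\epsilon\log(1/\epsilon))^{-m/2}\}$. Both requirements on $N$ hold, and the theorem follows. If no such $N\ge2$ exists, the claim follows from $K_q^F\ge k$, which holds because $Y$ may be a parity of $k$ uniform features. ∎

### D. Martingales of MMSE Estimates

We turn to the upper bound of Theorem 3. As features are added, $\eta_A$ moves as a martingale. After about $s^{-m}$ additions, we compare the gain from one more set with the gain already obtained. The martingale's own movement accounts for all of the new step except a part of mass about $s^m$. Earlier steps passing within distance $s$ account for that part, up to an error $s$ per unit mass. The total error $s^{m+1}$ gives the exponent $m/(m+1)=1-1/q$.

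Fix a small $s>0$, and put
$$L=\log(1/s),\qquad\beta=s^m,\qquad\rho=s^{2m+2},\qquad\lambda=1/(2m).$$
Let $\phi$ be convex and $1$-Lipschitz on $\mathbb R^m$. With a fixed choice of subgradients, define
$$\psi_x(v)=\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle,\qquad S_\phi(x,v)=\phi(x+v)+\phi(x-v)-2\phi(x).$$
Both are nonnegative and convex in $v$, and $S_\phi(x,v)=\psi_x(v)+\psi_x(-v)$.

**Bodies and frames.** A *body* is a symmetric compact convex set $Z$ with $\rho\mathbb B\subseteq Z\subseteq2\mathbb B$. Let $\mathrm v(Z)\in[\rho^m,2^m]$ be the largest determinant of $m$ vectors in $Z$. A *frame* of $Z$ is a maximizing basis, and we write $M$ for its coordinate map. If $Z\subseteq Z'$ and $\mathrm v(Z')\le2\mathrm v(Z)$, Cramer's rule gives
$$\{|Mv|_1\le1\}\subseteq Z\subseteq Z'\subseteq\{|Mv|_\infty\le2\}.\tag{5}$$

For a centered random vector $W$ with $|W|\le2$, define
$$Z(W)=\{\mathbb E[wW]:w\text{ a random variable},\ |w|\le1/2\}+\rho\mathbb B .$$
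Its support function is $\frac12\mathbb E|\langle u,W\rangle|+\rho|u|$. Conditional versions are written $Z(W\mid\cdot)$. For every $x$, and every $M$ with $|Mv|_\infty\le2$ on $Z(W)$,
$$\mathbb E|MW|_1\le4m,\qquad\max_{Z(W)}\psi_x\le2\,\mathbb E\,\psi_x(W)+2\rho.\tag{6}$$
The first bound follows from the support function. For the second, apply Jensen's inequality with the density $1+w-\mathbb Ew\in[0,2]$, and use that $\psi_x$ is $2$-Lipschitz.

The first lemma finds a time at which a martingale step is small compared with the movement still to come.

**Lemma 2.** *There is a constant $c_*>0$ with the following property. Let $(x_j,\mathcal F_j)_{j\le R}$ be a martingale in $\mathbb B$ on a finite probability space, and let $Z_j=Z(x_R-x_j\mid\mathcal F_j)$. Let $F_j\in\mathcal F_{j+1}$ satisfy $\mathbb P(F_j\mid\mathcal F_j)\le c_*$. Call $j<R$ good if $F_j$ does not occur and $x_{j+1}-x_j\in\frac12Z_j$. Then no index is good with probability at most $C\rho^{-1/2}e^{-cR}$.*

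**Chord measures.** Next we express the gain of a step through second differences. For a step $B\to B\cup J$, let $x=\eta_B$ and $\Delta=\eta_{B\cup J}-x$. Let $u_1,\dots,u_m$ be a frame of $Z(\Delta\mid X^B)$. The *chord measure* of the step is the finite measure $\pi$ on pairs $(z,v)\in\mathbb B\times2\mathbb B$ given by
$$\int g\,d\pi=\mathbb E\Big[\sum_{l}g(x,u_l)+\int_{\rho^2}^{1-\rho^2}g\big(x+\theta\Delta,\tfrac12\theta(1-\theta)\Delta\big)\frac{d\theta}{\theta^2(1-\theta)}\Big].$$

**Lemma 3.** *(a) We have $\int S_\phi\,d\pi\le C\big(V_\phi(B\cup J)-V_\phi(B)+\rho\big)$.*

*(b) If $x,x+\Delta\in\mathbb B$ and $1<r\le\rho^{-2}/4$, then*
$$\psi_x(\Delta)\le2r\,\psi_x(\Delta/r)+4\rho+C\int_{1/(4r)}^{1-\rho^2}S_\phi\big(x+\theta\Delta,\tfrac\lambda2\theta(1-\theta)\Delta\big)\frac{d\theta}{\theta^2(1-\theta)}.$$

**Novel steps.** Partition $\mathbb B$ into at most $Cs^{-m}$ cells of diameter at most $s$. Let $I=\lceil\log_2(1/\rho)\rceil$. Consider a cell $Q$, a number $t\in\{1,\frac12,\dots,2^{-I}\}$ and a finite measure $\Pi$ on $\mathbb B\times2\mathbb B$. Let $Z_{Q,t}(\Pi)$ be the closed convex hull of $\rho\mathbb B$ and all vectors
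$$\frac1t\int_{z\in Q}w(z,v)\,v\,d\Pi\qquad\text{with }|w|\le1\text{ and }\int|w|\,d\Pi\le t .$$
This is a body, and it increases with $\Pi$. Call $\pi$ *novel* for $\Pi$ if $\mathrm v(Z_{Q,t}(\Pi+\pi))>2\mathrm v(Z_{Q,t}(\Pi))$ for some $Q$ and $t$.

**Lemma 4.** *Suppose $\pi$ is not novel for $\Pi$. Then every measure $\pi'\le\pi$ of mass $\|\pi'\|\le1$ satisfies*
$$\int S_\phi(z,\lambda v)\,d\pi'\le CL\int S_\phi\,d\Pi+8s\|\pi'\|+Cs^{-m}\rho .$$

### E. Proof of Theorem 3

**The construction.** We add features in *passes*. A pass has $R=\lceil CL\rceil$ rounds, with $C$ chosen so that the probability in Lemma 2 is at most $\beta$.

Round $j$ starts from a set $A_j$ and grows a set $B\supseteq A_j$. Put $W=\eta_B-\eta_{A_j}$. For each value of $X^{A_j}$, we track the *level* $\lfloor\log_2\mathrm v(Z(W\mid X^{A_j}))\rfloor$ and a frame map $M$ of this body. The frame is chosen at the start of the round and replaced only when the level changes. With $\chi(z)=\sqrt{1+|z|^2}-1$, define the potential
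$$H=\mathbb E\big[\text{level}+\chi(MW)/(8m)\big].$$

> **Algorithm 2: One Pass**
>
> **Input:** the distribution $D$ and a set $A_0$. Start with $\Pi=0$.
>
> For $j=0,\dots,R-1$:
>
> 1. Set $B=A_j$.
> 2. While some step $B\to B\cup J$ with $|J|\le k$ raises $H$ by more than $\beta$, or has a chord measure that is novel for $\Pi$, take that step and add its chord measure to $\Pi$.
> 3. Set $A_{j+1}=B$.
>
> **Return** $A_R$.

**Length of a pass.** By Jensen's inequality, the tracked body increases with $B$. By (5) and (6), the conditional mean of $\chi(MW)/(8m)$ lies in $[0,1/2]$. So, given $X^{A_j}$, a step that changes the level raises the potential by at least $1/2$. Any other step raises it by a nonnegative Jensen gap.

The range of $H$ is at most $CL$, so each round has at most $CL/\beta$ steps of the first kind. Each quantity $\mathrm v(Z_{Q,t}(\Pi))$ can double at most $CL$ times. A pass therefore has $T\le CL^2s^{-m}$ steps.

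**Effect of a pass.** Fix $J$ with $|J|\le k$ and a convex $1$-Lipschitz $\phi$. Put $G=V_\phi(A_R)-V_\phi(A_0)$. We claim that
$$V_\phi(J)-V_\phi(A_R)\le CL^2\,(G+s^{m+1}).\tag{7}$$

Let $x_j=\eta_{A_j}$, and let $\mathcal F_j$ be generated by $X^{A_j}$. Let $M_j$ be the frame map at the end of round $j$, which is $\mathcal F_j$-measurable. By (6) and Markov's inequality, Lemma 2 applies with
$$F_j=\{|M_j(x_{j+1}-x_j)|_1>4m/c_*\}.$$
Let $\tau$ be one plus the first good index, or $R$ if there is none. This is a stopping time. Optional stopping for the submartingales $\phi(\eta_{A_j\cup J})$ and $\phi(x_j)$ gives
$$V_\phi(J)-V_\phi(A_R)\le\mathbb E\big[\phi(\eta_{A_\tau\cup J})-\phi(x_\tau)\big]=\sum_{j=1}^R\mathbb E\big[\psi_{x_j}(\eta_{A_j\cup J}-x_j);\,\tau=j\big].\tag{8}$$

Fix $j$. Write $x=x_j$, $\Delta=\eta_{A_j\cup J}-x$, $M=M_{j-1}$ and $r_0=2|M\Delta|_1$. Round $j-1$ ended without taking the step $A_j\to A_j\cup J$. So this step raises $H$ by at most $\beta$, and its chord measure $\pi$ is not novel for the measure $\Pi$ at that time.

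Let $F\in\mathcal F_{j-1}$ be the event that the step would raise the level. Then $\mathbb P(F)\le2\beta$. By strict convexity, compactness and convexity along rays,
$$\chi(z+y)-\chi(z)-\langle\nabla\chi(z),y\rangle\ge c|y|_1\qquad\text{if }|z|_1\le4m/c_*\text{ and }|y|_1\ge1/2 .$$
Outside $F$, the increase of the potential is $1/(8m)$ times the mean of the left side at $z=M(x-x_{j-1})$ and $y=M\Delta$. Therefore
$$\mathbb E\big[r_0\mathbf 1\{r_0>1\};\,F^c\cap F_{j-1}^c\big]\le C\beta.\tag{9}$$

Call an atom of $\mathcal F_j$ inside $\{\tau=j\}$ *regular* if $j-1$ is good on it, it lies outside $F$, and $\mathbb E[r_0\mathbf 1\{r_0>1\}\mid\mathcal F_j]\le1$. Call the other atoms inside $\{\tau=j\}$ *irregular*. By Lemma 2 and (9), the irregular atoms have total probability at most $C\beta$.

On regular atoms, use the norm $\|v\|=2|Mv|_1$. On irregular atoms, use the norm whose unit ball is $\operatorname{conv}\{\pm\lambda u_l\}$, where $(u_l)$ is the frame in the definition of $\pi$. Put $r=\|\Delta\|$ and $\Psi=\max_{\|v\|\le1}\psi_x(v)$. By (5), (6) and (9), on $\{\tau=j\}$ we have
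$$r\le C/\rho,\qquad\mathbb E[r\mid\mathcal F_j]\le C,\qquad\mathbb E[r;\,r>1,\,\tau=j]\le C\beta.\tag{10}$$

We now bound $\Psi$. On an irregular atom, $\Psi\le\sum_lS_\phi(x,\lambda u_l)$. On a regular atom, both $x-x_{j-1}$ and the unit ball lie in $\frac12Z_{j-1}$. Since $S_\phi$ is unchanged when an affine function is subtracted from $\phi$, (6) gives
$$\Psi\le\max_{\|v\|\le1}S_\phi(x,v)\le2\max_{Z_{j-1}}\psi_{x_{j-1}}\le4\,\mathbb E[\phi(x_R)-\phi(x_{j-1})\mid\mathcal F_{j-1}]+4\rho .$$
Thus $\mathbb E[\Psi;\text{regular}]\le4G+4\rho$.

Let $\pi'\le\pi$ consist of two parts: the pairs $(x,u_l)$ on irregular atoms, and the chords with $\theta\ge1/(4r)$ on the event $\{\tau=j,\ r>1\}$. For $r>1$,
$$\int_{1/(4r)}^{1-\rho^2}\frac{d\theta}{\theta^2(1-\theta)}\le CLr .$$
So (10) gives $\|\pi'\|\le CL\beta\le1$.

Use $\psi_x(\Delta)\le\Psi$ when $r\le1$, and Lemma 3(b) when $r>1$. Together with (10), this yields
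$$\mathbb E[\psi_x(\Delta);\,\tau=j]\le C\Big(G+\rho+\int S_\phi(z,\lambda v)\,d\pi'\Big).$$
Summing Lemma 3(a) over the steps already taken gives $\int S_\phi\,d\Pi\le C(G+T\rho)$, and $T\rho\le Cs^{m+1}$. By Lemma 4, each term of (8) is therefore at most $CL(G+s^{m+1})$. This proves (7).

**Repeating the pass.** Let $\Lambda=CL^2$ be the factor in (7), and put $\gamma=\Lambda s^{m+1}$. Let $e$ and $e'$ be the values of $V_\phi(J)-V_\phi(\cdot)$ before and after a pass. Since $G=e-e'$, inequality (7) says
$$e'-\gamma\le\frac\Lambda{1+\Lambda}(e-\gamma).$$
Start from the empty set, where $e\le2$. After $O(\Lambda L)$ passes, $e\le2\gamma$. The algorithm does not depend on $J$ or $\phi$, so the final set is $2\sqrt q\,\gamma$-universal. It has at most $CkL^5s^{-m}$ features. Choosing $s^{m+1}=c\epsilon/\log^2(1/\epsilon)$ proves the upper bound.

**The lower bound.** Let $\mathcal P$ be the set of probability vectors whose entries are positive multiples of $1/N$, so that $|\mathcal P|=\binom{N-1}{q-1}$. Draw $P$ uniformly from $\mathcal P$ and an independent uniform sign $\xi$. Put $\gamma=1/(8qN)$. Draw $Y$ from the vector obtained from $P$ by adding $\xi\gamma$ to entry $q$ and subtracting it from entry $1$.

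For each $p\in\mathcal P$, define a utility $u_p\in[-1,1]$ with $q+1$ actions:
$$u_p(a,Y)=\mathbf 1\{Y=a\}-p_a+\frac a{2qN}\quad(a\in[q]),\qquad u_p(\text{abstain},Y)=\frac1{2N}.$$
The corresponding loss is $\ell_p=(1-u_p)/2$.

Given $P\ne p$, the expected utilities of the actions in $[q]$ differ pairwise by at least $4\gamma$, and the largest exceeds $1/N$. So the best action does not depend on $\xi$. Given $P=p$, action $q$ and abstention tie for the best, and learning $\xi$ gains $\gamma/2$ on average. For $q=2$, the two utilities $\mathbf 1\{Y=a\}-p_a$ already have both properties, with gain $\gamma$, and we use them instead.

Encode the best action for $u_p$ given $(P,\xi)$ by $b$ signs, where $b=\lceil\log_2(q+1)\rceil$, or $b=1$ if $q=2$. Write each sign as a product of $\lfloor k/b\rfloor$ features that are uniform subject to this product. These features form block $p$, which attains the Bayes loss for $\ell_p$.

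If $|\mathcal K|<\lfloor k/b\rfloor|\mathcal P|$, some block $p$ contributes fewer than $\lfloor k/b\rfloor$ features to $\mathcal K$. Those features are independent noise. The other blocks do not depend on $\xi$ when $P=p$. The excess loss of $\mathcal K$ under $\ell_p$ is therefore at least
$$\frac{\gamma}{4|\mathcal P|}\ge\frac1{32qN^q}.$$
Take the largest $N$ for which the right side exceeds $\epsilon$. Then $|\mathcal P|\ge c\epsilon^{-(1-1/q)}$. ∎

## IV. Other Hypothesis Classes

The upper bound of Theorem 3 never uses that the features are binary. Taking $k=1$ and treating each hypothesis as a feature gives the following result.

**Corollary 1.** *Let $\mathcal H$ be any finite class of functions on a finite domain $\mathcal X$, and let $D$ be any distribution on $\mathcal X\times[q]$. There are $h_1,\dots,h_T\in\mathcal H$, with $T\le C\epsilon^{-(1-1/q)}\log^7(1/\epsilon)$, that have the following property. For every loss, the best response to $\mathbb P(Y=\cdot\mid h_1,\dots,h_T)$ is within $\epsilon$ of the best post-processing of the best member of $\mathcal H$.*

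## Conclusion

We studied how many features must be kept to compete with $k$-juntas when the loss is not known in advance. For a fixed number $q$ of labels, the worst-case overhead is $\tilde\Theta(\epsilon^{-(1-1/q)})$. The Fourier coefficients of degree at most $k$ attain the optimal overhead for two labels. For three or more labels, their worst-case overhead is $\exp\tilde\Theta(\epsilon^{-(q-1)/2})$. The logarithmic factors, the exact behavior of Fourier rules for small $k$, and an efficient algorithm attaining Theorem 3 remain open.

## Appendix A: Proof of Lemma 1

Fix $\phi$ and omit it from the functionals. Let $E_z$ be the sum of $e_{z'}$ over $z$ and its neighbors. We say that an affine function is $O(E_z)$ if its gradient and its value at $z$ are. All constants are uniform in $z$ by periodicity.

**Local rigidity.** Let $t_z$ be a supporting affine function of $\phi$ at $c_z$. The convex function $\phi-t_z$ is nonnegative and has mean $e_z$ over the vertices of $P_z$. Hence $0\le\phi-t_z\le Ce_z$ on $P_z$.

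For neighbors $z,z'$, it follows that $|t_{z'}-t_z|\le C(e_z+e_{z'})$ on their common face. This face spans the hyperplane $\{f_z=f_{z'}\}$. So there is a scalar $\omega_{zz'}=\omega_{z'z}$ with
$$t_{z'}-t_z=\omega_{zz'}(f_{z'}-f_z)+O(e_z+e_{z'}).$$
Add the gradients of these identities around a Delaunay triangle $z,z',z''$. The result is
$$(\omega_{zz'}-\omega_{z'z''})(z'-z)-(\omega_{zz''}-\omega_{z'z''})(z''-z)=O(E_z).$$
The two vectors are linearly independent, so $\omega_{zz'}-\omega_{zz''}=O(E_z)$.

Since $m\ge2$, the link of $z$ in the triangulation is connected. Thus all the $\omega_{zz'}$ at $z$ equal one number $\omega$, up to $O(E_z)$. Evaluate the identities at $c_{z\pm b_1}=c_z\pm b_1$. Because $\Phi-|x|^2$ is periodic, $\alpha_z(\Phi)=1$, and we obtain $\alpha_z=\omega+O(E_z)$. Hence
$$t_{z'}-t_z=\alpha_z(f_{z'}-f_z)+O(E_z)\qquad\text{for every neighbor }z'\text{ of }z.\tag{11}$$

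Each vertex of $T_z$ lies in $P_z$ or in a neighboring polytope. By (11), $\phi\le t_z+\alpha_z(\Phi-f_z)+CE_z$ at these vertices. At $v_z$, we have $\phi\ge t_z$ and $\Phi=f_z$. Since $\sigma_z(\Phi)=\zeta$,
$$\sigma_z\le\zeta\alpha_z+CE_z.\tag{12}$$

**Global rigidity.** Identify $\Gamma$ with $\mathbb Z^m$ through the basis $(b_a)$, and let $\partial_a$ denote forward differences. Write $\nabla t_z=2\sum_iy_i(z)b_i$. By (11),
$$\partial_ay_i=\alpha\,\mathbf 1\{a=i\}+r_{ai},\qquad|r_{ai}(z)|\le CE_z .$$
Given $a$, choose $i\ne a$. Differences commute, so
$$\partial_a\alpha=\partial_a(\partial_iy_i-r_{ii})=\partial_ir_{ai}-\partial_ar_{ii}.\tag{13}$$

Let $N=2^h$ and $\mathcal E=\sum_{\Omega^+}e_z$. Take $C_0$ large enough that $\Omega^+$ contains every lattice point used below and its neighbors. For $0\le l\le h$, let $\mathsf A_l$ average a function over $z+\{0,\dots,2^l-1\}^m$. The operator $\partial_a\mathsf A_l$ is convolution with a kernel of $\ell_1$ norm $2^{1-l}$. Applying $\mathsf A_l$ to (13) gives
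$$\sum_{z\in[0,2N)^m}|\partial_a\mathsf A_l\alpha(z)|\le C2^{-l}\mathcal E.\tag{14}$$

The function $\mathsf A_{l+1}\alpha$ is an average of shifts of $\mathsf A_l\alpha$, each by at most $m2^l$ unit steps. So (14) gives $\sum_\Omega|\mathsf A_{l+1}\alpha-\mathsf A_l\alpha|\le C\mathcal E$ for $l<h$.

At the top scale, use the discrete Poincaré inequality $\sum_\Omega|u-\bar u|\le CN\sum_a\sum_\Omega|\partial_au|$, where $\bar u$ is the mean over $\Omega$. With (14), it shows that $\mathsf A_h\alpha$ is within $C\mathcal E$ of a constant in $\ell_1(\Omega)$. Summing over scales gives
$$\sum_{z\in\Omega}|\alpha_z-\bar\alpha|\le C\log N\cdot\mathcal E .$$
Summing (12) over $S$ now proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $\mathcal F_j$. Put $d_i=x_{i+1}-x_i$ and $w_i=\mathrm v(Z_i)^{1/(2m)}\in[\sqrt\rho,\sqrt2]$. Let $p_i$ be the support function of $Z_i$.

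Fix $j$, and let $M$ be a frame map of $Z_j$, with rows $y_l$. Then $p_j(y_l)\le1$. For $i\ge j$, the triangle inequality and Jensen's inequality give $\mathbb E_jp_i(y_l)\le2p_j(y_l)$. So $\Theta_i=\sum_lp_i(y_l)$ satisfies $\mathbb E_j\Theta_i\le2m$ and $MZ_i\subseteq\Theta_i\mathbb B$. Hadamard's inequality gives $w_i^2\le\Theta_iw_j^2$, and hence
$$\mathbb E_jw_i^2\le2m\,w_j^2\qquad\text{for all }i\ge j.\tag{15}$$

Let $0<\gamma<1$. Suppose $d_i\notin\frac12Z_i$ and $|Md_i|\le\gamma$. By separation, $MZ_i$ lies in a slab of half-width $2\gamma$. Then $\mathrm v(Z_i)\le C\gamma\Theta_i^{m-1}\mathrm v(Z_j)$, so the $\mathcal F_i$-measurable event
$$\{w_i\le C\gamma^{1/(2m)}(1+\Theta_i)w_j\}$$
occurs. On this event, use $\mathbb E_iw_{i+1}\le Cw_i$, which follows from (15). On $F_i\cup\{|Md_i|>\gamma\}$, use Cauchy–Schwarz and (15). We obtain
$$\mathbb E_j[w_{i+1};\,i\text{ not good}]\le Cw_j\Big(\gamma^{1/(2m)}+\sqrt{c_*+\mathbb P_j(|Md_i|>\gamma)}\Big).\tag{16}$$

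Burkholder (1973) shows that the square function of a real martingale $f$ exceeds $t$ with probability at most $3\sup_i\mathbb E|f_i|/t$. Applying this to each row of $M$ gives $\mathbb P_j(\sum_{i\ge j}|Md_i|^2>t^2)\le C/t$.

Suppose $j+N\le R$. More than $\sqrt N$ indices $i\ge j$ have $|Md_i|>\gamma$ with probability at most $C/(\gamma N^{1/4})$. The average of $\mathbb P_j(|Md_i|>\gamma)$ over $j\le i<j+N$ is therefore at most $N^{-1/2}+C/(\gamma N^{1/4})$. Choose the constants $c_*$ and $\gamma$ small, and then $N$ large. By concavity of the square root, the average of the right side of (16) is at most $w_j/2$.

Let $a_i=\mathbb E[w_i;\text{ no index below }i\text{ is good}]$. We have shown that, whenever $j+N\le R$, some $i\in(j,j+N]$ has $a_i\le a_j/2$. Iterating gives an $i\le R$ with $a_i\le\sqrt2\cdot2^{-\lfloor R/N\rfloor}$. The probability that no index is good is at most $a_i/\sqrt\rho$. ∎

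## Appendix C: Proof of Lemma 3

Let $h(\theta)=\psi_x(\theta\Delta)$. It is convex and nonnegative, with $h(0)=0$. Its second derivative $h''$ is a measure of mass at most $2|\Delta|\le4$. Taylor's formula gives
$$h(1)=h'(0+)+\int_{(0,1)}(1-\omega)\,h''(d\omega),\qquad S_\phi(x+\theta\Delta,t\Delta)=\int(t-|\omega-\theta|)_+\,h''(d\omega).$$
Put $\varrho(\theta)=\theta(1-\theta)$.

**Part (a).** If $|\omega-\theta|<\varrho(\theta)/2$, then $\omega\in(0,1)$, and both $\theta/\omega$ and $(1-\theta)/(1-\omega)$ lie in $(2/3,2)$. Hence
$$\int_0^1\big(\tfrac12\varrho(\theta)-|\omega-\theta|\big)_+\frac{d\theta}{\theta^2(1-\theta)}\le\frac{C\varrho(\omega)^2}{\omega^2(1-\omega)}=C(1-\omega).$$
So the integral part of $\pi$ contributes at most $C\,\mathbb E\,\psi_x(\Delta)$. By (6), each frame vector satisfies $S_\phi(x,u_l)\le4\,\mathbb E[\psi_x(\Delta)\mid X^B]+4\rho$. Finally, $\mathbb E\,\psi_x(\Delta)=V_\phi(B\cup J)-V_\phi(B)$.

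**Part (b).** Split Taylor's formula at $1/(2r)$ and $1-\rho$. The term $h'(0+)$ and the integral over $(0,1/(2r))$ together are at most the left derivative of $h$ at $1/(2r)$. By convexity, this is at most $2r\,h(1/r)$. The integral over $(1-\rho,1)$ is at most $4\rho$.

Now let $\omega\in[1/(2r),1-\rho]$, and consider those $\theta$ with $|\theta-\omega|\le\lambda\varrho(\omega)/8$. They lie in $[1/(4r),1-\rho^2]$ and satisfy
$$\tfrac\lambda2\varrho(\theta)-|\omega-\theta|\ge\tfrac\lambda4\varrho(\omega),\qquad\theta^2(1-\theta)\le8\omega^2(1-\omega).$$
Therefore
$$\int_{1/(4r)}^{1-\rho^2}\big(\tfrac\lambda2\varrho(\theta)-|\omega-\theta|\big)_+\frac{d\theta}{\theta^2(1-\theta)}\ge c(1-\omega).$$
Integrating against $h''(d\omega)$ bounds the remaining part. ∎

## Appendix D: Proof of Lemma 4

Fix a cell $Q$ and a point $z_Q\in Q$. Let $g(v)=(S_\phi(z_Q,v)-4s)_+$. This function is convex and even, and it vanishes on $\rho\mathbb B$. Since $\phi$ is $1$-Lipschitz,
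$$g(v)\le S_\phi(z,v)\le g(v)+8s\qquad\text{for }z\in Q.\tag{17}$$
Put $G_Q=\int_{z\in Q}S_\phi\,d\Pi$. By Jensen's inequality and (17), $g\le G_Q/t$ on $Z_{Q,t}(\Pi)$.

Let $M$ be a frame map of $Z_{Q,t}(\Pi)$. Since $\pi$ is not novel, (5) gives $|Mv|_\infty\le2$ on $Z_{Q,t}(\Pi+\pi)$, and hence on $Z_{Q,t}(\pi')$.

For each $l$, the set $\{z\in Q,\ |(Mv)_l|>2\}$ has $\pi'$-mass less than $t$. Otherwise, take $w$ to be a constant multiple of $\operatorname{sign}(Mv)_l$ on that set, with $\int|w|\,d\pi'=t$. This would give a point of $Z_{Q,t}(\pi')$ whose $l$-th coordinate exceeds $2$.

Outside these $m$ sets, $|M(\lambda v)|_1\le1$, so $\lambda v\in Z_{Q,t}(\Pi)$. Taking $t=2^{-i}$ gives
$$\pi'\{z\in Q,\ g(\lambda v)>2^iG_Q\}\le m2^{-i}\qquad\text{for }0\le i\le I .$$
Also $g(\lambda v)\le2$ and $\|\pi'\|\le1$. Summing over the dyadic ranges of $g$ gives
$$\int_{z\in Q}g(\lambda v)\,d\pi'\le(1+2mI)G_Q+2m\rho .$$
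Summing over the cells and applying (17) proves the lemma. ∎
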